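\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Higher-Order Euler-Lagrange Equations\\
with Constant Coefficients on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For affine forward jump operators, Ferreira and Torres obtained a
higher-order Euler-Lagrange equation with constant coefficients. We ask
when, in problems of order $r\ge2$, the derivative $L_{u_0}$ of the
Lagrangian can be expressed linearly through the other $L_{u_i}$ using
only the forward shift, the delta derivative and constants. Among time
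scales with delta differentiable jump operator and no left-scattered
maximum, this happens in exactly three cases: the time scale is an
interval; its reciprocal graininess satisfies a first-order affine
recurrence, as for the harmonic numbers; or it is discrete with finitely
many gap lengths, each of which determines the next. For almost every
periodic pattern of $p\ge3$ gaps, the least degree of the equation is
$\max\{r,p-1\}$. We also construct a set of integers on which no
nontrivial linear relation of this kind among the $L_{u_i}$ holds for
all minimizers.
\end{abstract}


\section{Introduction}

The Euler-Lagrange equation for first-order variational problems on time
scales is due to Bohner \cite{Bohner} and to Hilscher and Zeidan
\cite{HZ}, and it has the same form on every time scale. Ferreira and
Torres \cite{FT} studied the problem of order $r$,
\begin{equation}
\tag{P}
\begin{gathered}
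\mathcal{L}[y]=\int_a^{\rho^{r-1}(b)}
L\bigl(t,y^{\sigma^r}(t),y^{\sigma^{r-1}\Delta}(t),\ldots,
y^{\Delta^r}(t)\bigr)\,\Delta t\longrightarrow\min,\\
y^{\Delta^i}(a)=y_a^i,\quad
y^{\Delta^i}\bigl(\rho^{r-1}(b)\bigr)=y_b^i,\qquad i=0,\ldots,r-1,
\end{gathered}
\end{equation}
on an interval $\T=[a,b]\cap\T_0$ of a time scale $\T_0$. They assumed
that
\begin{description}
\item[(H)] $\sigma(t)=a_1t+a_0$, with constants $a_1>0$ and $a_0$,
\end{description}
and proved that, along a weak local minimum, the partial derivatives of
$L(t,u_0,\ldots,u_r)$ satisfy
\begin{equation}
\label{eq:FT}
\sum_{i=0}^r(-1)^i a_1^{-i(i-1)/2}\,L_{u_i}^{\Delta^i}=0 .
\end{equation}
Their proof rests on the commutation rule
$f^{\sigma\Delta}=a_1f^{\Delta\sigma}$, and they left open what happens
without (H).

The later versions of \eqref{eq:FT} for nabla derivatives \cite{MT09}
and for an infinite horizon \cite{MT12} also require an affine jump
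operator. For Lagrangians without shifts, a condition valid on all time
scales is given in \cite{FT07,FMT}. It is an integral equation, which is
converted in \cite{FMT} into one with constant coefficients when
$\T_0=h\mathbb{Z}$. For $r=1$, Bourdin \cite{Bourdin} found the sharp
assumption under which that integral equation can be nabla
differentiated, at the price of a variable coefficient. To our
knowledge, (H) is still the weakest hypothesis under which an equation
like \eqref{eq:FT} has been obtained for $r\ge2$.

Here we determine how far \eqref{eq:FT} extends. We look for equations
\begin{equation}
\label{eq:form}
L_{u_0}+P_1L_{u_1}+\cdots+P_rL_{u_r}=0,
\end{equation}
valid for all Lagrangians and all intervals of $\T_0$. Each $P_i$ is to
be a noncommutative polynomial, with constant coefficients and of any
degree, in the two operations from which (P) is built,
$f\mapsto f^\sigma$ and $f\mapsto f^\Delta$. We assume that $r\ge2$, that
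$\sigma$ is delta differentiable, and that $\T_0$ has no left-scattered
maximum.

It turns out that (H) is not needed. On the harmonic numbers, for
instance, the equation for $r=2$ is
\begin{equation}
\label{eq:harm}
L_{u_0}-L_{u_1}^{\Delta}+L_{u_2}^{\Delta^2}
+L_{u_2}^{\sigma\Delta}-L_{u_2}^{\Delta}=0 .
\end{equation}
More generally, \eqref{eq:FT} has an explicit extension of degree $r$
whenever $1/\sigma^\Delta$ is an affine function of the graininess
(Theorem~\ref{thm:ext}). Our main result, Theorem~\ref{thm:class}, shows
that only one further class of time scales admits an equation
\eqref{eq:form}: the discrete ones with finitely many gap lengths, each
of which determines the next. In this class the degree is unbounded. For
almost every periodic pattern of $p\ge3$ gaps its least value is exactly
$\max\{r,p-1\}$ (Theorem~\ref{thm:degree}). Finally, one may weaken
\eqref{eq:form} by applying a polynomial to $L_{u_0}$ as well. On an
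explicit set of integers even this gives no nontrivial condition
(Theorem~\ref{thm:none} and Example~\ref{ex:none}).

The negative results concern the form of the equation. If variable
coefficients or backward shifts are allowed, summation by parts gives an
equation on every discrete time scale (see Remark~\ref{rem:end}).

Section~\ref{sec:2} contains the hypotheses on the time scale and the
algebraic facts about the shift and the delta derivative. These are
applied to problem (P) in Section~\ref{sec:3}.


\section{Basic Definitions and Auxiliary Results}
\label{sec:2}

We use the notation of \cite{BP}. The jump operators $\sigma,\rho$ and
the graininess $\mu(t)=\sigma(t)-t$ always refer to $\T_0$, which has
more than one point. Intervals are understood to be intersected with
$\T_0$. Throughout the paper we assume:
\begin{description}
\item[(A)] $\sigma$ is delta differentiable, and $\T_0$ has no
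left-scattered maximum.
\end{description}
The first part says that $y^{\sigma\Delta}$ exists for $y(t)=t$. The
second excludes finite $\T_0$, although $\T$ may be finite. The two
classes mentioned in the introduction are the following.
\begin{description}
\item[(H1)] There are $\alpha,\beta\in\R$ such that
$(\alpha+\beta\mu(t))\,\sigma^\Delta(t)=1$ for all $t\in\T_0$.
\item[(H2)] The function $\mu$ is positive and takes finitely many
values, and $\mu(s)=\mu(t)$ implies $\mu(\sigma(s))=\mu(\sigma(t))$.
\end{description}
Hypothesis (H) is the case $\beta=0$, $\alpha=1/a_1$ of (H1).

Let $Z$ be the set of right-scattered points, and put $x=1/\mu$ on $Z$.
Since $\sigma^\Delta=\mu^\sigma/\mu$ on $Z$, each of (H1) and (H2)
implies
\begin{description}
\item[(B)] $\sigma(Z)\subset Z$.
\end{description}
We assume (B) in the rest of this section. On $Z$, the identity in (H1)
then reads
\begin{equation}
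\label{eq:rec}
x^\sigma=\alpha x+\beta .
\end{equation}

The operator $\sigma$ is not delta differentiable at a left-dense,
right-scattered point other than the minimum \cite[Lemma~1]{FT}. Hence
the points of $Z$ are isolated, and $Z$ is a disjoint union of
\emph{chains}. A chain is a sequence $(t_n)$ with $\sigma(t_n)=t_{n+1}$,
indexed either by $\mathbb{Z}$, or by $\mathbb{N}_0$ with
$t_0=\min\T_0$. On a chain we write $\xi_n=x(t_n)$, and $\chi_n$ denotes
the indicator function of $\{t_n\}$.

\begin{lemma}
\label{lem:chain}
\emph{(i)} If $\mu$ is bounded away from zero on a chain, then this
chain is all of $\T_0$.

\emph{(ii)} If $Z\neq\emptyset$ and \eqref{eq:rec} holds on $Z$, then
$\T_0$ is the closure of one chain and \emph{(H1)} holds.
\end{lemma}

\begin{proof}
In (i) the chain is unbounded above, and it either starts at $\min\T_0$
or is unbounded below. This proves (i).

For (ii), fix a chain and suppose that $t_n$ has a finite limit $t_*$ as
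$n\to\infty$ or as $n\to-\infty$. Then $t_*$ is not isolated, so
$\sigma(t_*)=t_*$. We have $\alpha\ne1$, since otherwise $\xi_n$ would
be affine in $n$ and the sum of the gaps would diverge. Sum the
identities $\mu(t_k)=(\alpha+\beta\mu(t_k))\mu(t_{k+1})$ over $k\ge n$
in the first case and over $k<n$ in the second. As $\mu(t_k)\to0$, we
get
\[
t_n-t_*=(\alpha+o(1))\,(\sigma(t_n)-t_*).
\]
Thus $\alpha\sigma^\Delta(t_*)=1$, which is the identity of (H1) at
$t_*$.

It remains to see that $t_*$ is an endpoint of $\T_0$. If it is not,
then it is a limit of points of $\T_0$ from both sides, by (B) and
because $t_*\notin Z$. The quotient $(\sigma(s)-t_*)/(s-t_*)$ is at most
$1$ for $s<t_*$ and at least $1$ for $s>t_*$ (compare
\cite[Example~4]{Bourdin}). Hence $\sigma^\Delta(t_*)=1$, contrary to
$\alpha\neq1$.
\end{proof}

We write
\[
Sf=f^\sigma,\qquad Df=f^\Delta,\qquad \delta=S-1,
\]
so that $DSf=f^{\sigma\Delta}$. A \emph{polynomial in $S,D$} is a formal
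real linear combination of words in these two letters. Its
\emph{degree} is the length of its longest word, and does not change
when the polynomial is rewritten in the letters $\delta,D$. We denote by
$\A$ the algebra of operators, acting on functions on $Z$, that are
given by such polynomials. A function on $Z$ is identified with the
operator of multiplication by it. In particular, $D=x\delta$ on $Z$. Put
\begin{gather*}
x_j=x\circ\sigma^j,\qquad D_j=x_j\delta\qquad(j\ge0),\\
E_0=1,\qquad E_1=D,\qquad E_i=DD_{i-1}\cdots D_1\quad(i\ge2).
\end{gather*}

The \emph{order} of a nonzero operator $\sum_k g_kS^k$ is the largest
$k$ for which the function $g_k$ is not identically zero, and this $g_k$
is its \emph{leading coefficient}. For $i\ge1$, the operator $E_i$ has
order $i$ and leading coefficient $x_0x_i^{i-1}$. For example,
\begin{equation}
\label{eq:E2}
E_2=x_0x_2\,S\delta-x_0x_1\,\delta .
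\end{equation}
A polynomial in commuting variables is \emph{multiaffine} if it has
degree at most one in each variable.

\begin{lemma}
\label{lem:normal}
Let $P$ be a polynomial in $S,D$ of degree $d\ge1$. There are a constant
$\gamma$ and real polynomials $c_k(X_0,\ldots,X_k)$ of total degree at
most $d$, depending only on $P$, such that on $Z$
\begin{equation}
\label{eq:normal}
P=\gamma+\sum_{k=0}^{d-1}c_k(x_0,\ldots,x_k)\,S^k\delta .
\end{equation}
The polynomial $c_{d-1}$ is nonzero and multiaffine, and every nonzero
multiaffine polynomial in $X_0,\ldots,X_{d-1}$ arises in this way.
\end{lemma}

\begin{proof}
Write $P$ in the letters $\delta$ and $D=x_0\delta$, and let $\gamma$ be
its constant term. For any function $c$ we have
\[
\delta\,(cS^k\delta)=c^\sigma S^{k+1}\delta-cS^k\delta .
\]
By induction, a word of length $m\ge1$ has the form \eqref{eq:normal}
with $d=m$ and $\gamma=0$. Its coefficient $c_{m-1}$ is the product of
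those $X_j$ for which the $(j+1)$th letter from the left is $D$. The
words of length $d$ therefore correspond bijectively to the multiaffine
monomials in $X_0,\ldots,X_{d-1}$, and the lemma follows.
\end{proof}

At each $t\in Z$ the functionals $f\mapsto f(t)$ and
$f\mapsto(S^k\delta f)(t)$, $k\ge0$, are linearly independent. So the
coefficients in \eqref{eq:normal}, as functions on $Z$, are determined
by the operator. In particular, \emph{the leading coefficient of an
operator of order $k$ in $\A$ is a function of $x_0,\ldots,x_{k-1}$}.

Since $SD=D_1S$, the next lemma takes the place of the commutation rule
of \cite{FT}.

\begin{lemma}
\label{lem:comm}
Under \emph{(H1)} or \emph{(H2)}, we have $D_j\in\A$ for every $j$.
Under \emph{(H1)},
\begin{equation}
\label{eq:Dj}
D_j=\alpha^jD+\beta_j\delta,\qquad
\beta_j=\beta(1+\alpha+\cdots+\alpha^{j-1}).
\end{equation}
\end{lemma}

\begin{proof}
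Iterating \eqref{eq:rec} gives $x_j=\alpha^jx_0+\beta_j$, hence
\eqref{eq:Dj}.

Assume (H2). By Lemma~\ref{lem:chain}, $\T_0$ is one chain, and
$(\xi_n)$ is an orbit of a map of a finite set into itself. Thus there
are $m\ge0$ and $p\ge1$ such that $\xi_0,\ldots,\xi_{m+p-1}$ are
distinct and $\xi_{n+p}=\xi_n$ for $n\ge m$. If the chain is indexed by
$\mathbb{Z}$, the whole orbit is periodic and $m=0$. Put
\[
z=S^p,\qquad U=D(1+S+\cdots+S^{p-1})=x(z-1).
\]
Both operators belong to $\A$. We use induction on $m$.

Let $m=0$. Then $z$ commutes with $x$, and we may suppose $j<p$. By
interpolation, $x_j=\sum_{k<p}g_kx^k$ with constants $g_k$. Hence
\[
(z-1)^{p-1}D_j=\sum_{k<p}g_kU^k(z-1)^{p-1-k}\delta\in\A,
\qquad zD_j=S^jDS^{p-j}\in\A .
\]
Since $z$ and $(z-1)^{p-1}$ are coprime as polynomials in $z$, it
follows that $D_j\in\A$.

Let $m\ge1$. For $\phi\in\R[s]$ define
$K_\phi f=(\phi(S)f)(t_0)\,\chi_0$. By the induction hypothesis for
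$\T_0\setminus\{t_0\}$, there is $Q\in\A$ with $D_j-Q=K_\phi$ for some
$\phi$. The function $(D_j-Q)1$ is constant and vanishes at $t_1$, so
$\phi(1)=0$. Because $K_\phi S=K_{s\phi}$, the set
$J=\{\psi\in\R[s]:K_\psi\in\A\}$ is an ideal. It is therefore enough to
show that $s-1\in J$.

First,
\[
S^{m-1}(zD-Dz)=(x_{m+p-1}-x_{m-1})\,S^{m+p-1}\delta,
\]
and the coefficient on the right is nonzero at $t_0$ and zero elsewhere.
Thus $s^{m+p-1}(s-1)\in J$.

Next, let $V=\prod_{k=m}^{m+p-1}\bigl(U-\xi_k(z-1)\bigr)$, with the
factors in any order. On $\{t_n:n\ge m\}$ we have
$V=\prod_k(x-\xi_k)\,(z-1)^p=0$. If a function $g$ vanishes at all $t_n$
with $n>k$, then $(D+\xi_k)g$ vanishes at all $t_n$ with $n\ge k$.
Consequently
\[
(D+\xi_1)\cdots(D+\xi_{m-1})\,V=K_\psi
\]
for some $\psi\in J$. Apply this operator to $\chi_0$. From $S\chi_0=0$
and $D\chi_0=U\chi_0=-\xi_0\chi_0$ we obtain
\[
\psi(0)=\prod_{k=1}^{m+p-1}(\xi_k-\xi_0)\neq0 .
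\]
So the greatest common divisor of $\psi$ and $s^{m+p-1}(s-1)$ divides
$s-1$, and $s-1\in J$.
\end{proof}


\section{Main Results}
\label{sec:3}

From now on $r\ge2$, and (B) is assumed only where stated. Functions are
real valued. The Lagrangian $L(t,u_0,\ldots,u_r)$ is continuous and has
continuous partial derivatives $L_{u_i}$. A function $y$ is admissible
for (P) if it has $2r$ continuous delta derivatives, satisfies the
boundary conditions, and the functions $y^{\sigma^{r-i}\Delta^i}$,
$0\le i\le r$, exist and are continuous on $[a,\rho^r(b)]$. As in
\cite{FT}, weak local minima are taken with respect to the sum of the
supremum norms of these $r+1$ functions. For such a minimum $y_*$ we
write
\[
L_{u_i}(\cdot)=L_{u_i}\bigl(t,y_*^{\sigma^r}(t),\ldots,
y_*^{\Delta^r}(t)\bigr),\qquad t\in[a,\rho^r(b)].
\]

\begin{definition}
\label{def}
Let $P_0,\ldots,P_r$ be polynomials in $S,D$ with largest degree $d$,
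and let $e=\max\{r,d\}$. We call
\begin{equation}
\label{eq:cond}
\sum_{i=0}^rP_iL_{u_i}(\cdot)=0
\end{equation}
a \emph{constant-coefficient condition of degree $d$} on $\T_0$ if it
holds on $[a,\rho^{r+e}(b)]$ whenever
\begin{enumerate}
\item $\T=[a,b]\cap\T_0$, where $a,b\in\T_0$, has more than $r+e$ points;
\item $y_*$ is a weak local minimum of a problem (P) on $\T$;
\item every word of length at most $e$ can be applied to every
$L_{u_i}(\cdot)$, with a continuous result.
\end{enumerate}
If $P_0=1$, we call \eqref{eq:cond} a \emph{constant-coefficient
Euler-Lagrange equation}.
\end{definition}

Requirement 3 is automatic when $\T$ is finite. Part (i) of the next
lemma is the usual summation by parts, and part (ii) reduces our problem
to one about $\A$.

\begin{lemma}
\label{lem:EL}
Assume \emph{(B)}.

\emph{(i)} Every weak local minimum of \emph{(P)} satisfies
\begin{equation}
\label{eq:disc}
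\sum_{i=0}^r(-1)^iE_iL_{u_i}(\cdot)=0
\end{equation}
at all $t\in Z$ with $a\le t$ and $\sigma^{2r}(t)\le b$.

\emph{(ii)} If \eqref{eq:cond} is a constant-coefficient condition, then
\begin{equation}
\label{eq:PE}
P_i=(-1)^iP_0E_i\quad\mbox{on }Z,\qquad i=1,\ldots,r.
\end{equation}
The converse is true when $Z=\T_0$.
\end{lemma}

\begin{proof}
(i) Write $t=t_n$ in its chain and let $\eta=\chi_{n+r}$. For $j<r$, the
support of $\eta^{\Delta^j}$ lies in $\{t_{n+1},\ldots,t_{n+r}\}$, which
contains neither $a$ nor $\rho^{r-1}(b)$. So $y_*+\varepsilon\eta$ is
admissible. We claim that, for any function $f$ and $0\le i\le r$,
\begin{equation}
\label{eq:parts}
\int_a^{\rho^{r-1}(b)}f\,\eta^{\sigma^{r-i}\Delta^i}\,\Delta t
=(-1)^i\mu(t_n)\,(E_if)(t_n).
\end{equation}
We have $\eta^{\sigma^{r-i}\Delta^i}=D^i\chi_{n+i}$, so the case $i=0$
is clear. Put $(Gf)(t_k)=\xi_k\bigl(f(t_k)-f(t_{k-1})\bigr)$. If $g$ is
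supported in $\{t_{n+1},\ldots,t_{n+r}\}$, then
\[
\int f\,Dg\,\Delta t=\sum_kf(t_k)\bigl(g(t_{k+1})-g(t_k)\bigr)
=-\int(Gf)\,g\,\Delta t .
\]
Using this $i$ times, we find that the left side of \eqref{eq:parts} is
$(-1)^i\mu(t_{n+i})(G^if)(t_{n+i})$. By induction,
$(G^if)(t_{n+i})=(D_i\cdots D_1f)(t_n)$. As $x_i^{-1}D_i=\delta=\mu D$,
this proves \eqref{eq:parts}.

The difference $\mathcal{L}[y_*+\varepsilon\eta]-\mathcal{L}[y_*]$ is a
finite sum, and its derivative at $\varepsilon=0$ vanishes. By
\eqref{eq:parts}, this is \eqref{eq:disc} at $t_n$.

(ii) Fix $i\ge1$, a point $a\in Z$ and a function $f$ on $Z$. Take
$b=\sigma^{r+e}(a)$, zero boundary data, and
\[
L=\frac12\sum_{j=0}^ru_j^2+f(t)\,u_i-(-1)^i(E_if)(t)\,u_0 .
\]
The admissible functions are those that vanish at the first $r$ and the
last $r$ points of $\T$. They are spanned by the functions $\eta$ of
part (i), so by \eqref{eq:parts} the linear terms of $L$ contribute
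nothing to $\mathcal{L}$. Thus $y_*=0$ is a minimum, and \eqref{eq:cond}
at $a$ reads $(P_if)(a)=(-1)^i(P_0E_if)(a)$.

Conversely, let $Z=\T_0$ and assume \eqref{eq:PE}. We may suppose that
$P_0$ is a nonzero operator, say of order $k$. Then $P_r$ has order
$k+r$, so $k+r\le d$. If $t\in[a,\rho^{r+e}(b)]$, then \eqref{eq:disc}
holds at $t,\sigma(t),\ldots,\sigma^k(t)$. Applying $P_0$ gives
\eqref{eq:cond} at $t$.
\end{proof}

\begin{theorem}
\label{thm:ext}
Assume \emph{(A)} and \emph{(H1)}, and let $\beta_j$ be as in
\eqref{eq:Dj}. Then
\begin{equation}
\label{eq:new}
L_{u_0}(\cdot)+\sum_{i=1}^r(-1)^i\,
D\,(\alpha^{i-1}D+\beta_{i-1}\delta)\cdots(\alpha D+\beta_1\delta)\,
L_{u_i}(\cdot)=0,
\end{equation}
$t\in[a,\rho^{2r}(b)]$, is a constant-coefficient Euler-Lagrange
equation on $\T_0$. For $i=1$ the product following $D$ is empty.
\end{theorem}

\begin{proof}
If $Z=\emptyset$, then $\T_0$ is an interval, $\alpha=1$, $\delta=0$,
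and \eqref{eq:new} is the classical equation. Otherwise $\T_0$ is the
closure of a chain, by Lemma~\ref{lem:chain}. Lemmas~\ref{lem:comm} and
\ref{lem:EL} give \eqref{eq:new} at the points of the chain in
$[a,\rho^{2r}(b)]$. These are dense in $[a,\rho^{2r}(b)]$, and the left
side of \eqref{eq:new} is continuous by requirement 3 of
Definition~\ref{def}.
\end{proof}

\begin{example}
For $\beta=0$ and $\alpha=1/a_1$, equation \eqref{eq:new} is
\eqref{eq:FT}. The following time scales satisfy (A) and (H1) but not
(H).
\begin{enumerate}
\item The harmonic numbers $t_n=\sum_{k=1}^n1/k$, $n\ge0$. Here
$\xi_n=n+1$, so $\alpha=\beta=1$ and $\beta_j=j$. For $r=2$ we get
\eqref{eq:harm}.
\item A sequence whose gaps alternate between two lengths $g\ne h$. Here
$\alpha=-1$ and $\beta=1/g+1/h$.
\item The compact set formed by the points
$t_n=\sum_{k=1}^n(2^k-1)^{-1}$ and their limit. Here $\alpha=2$,
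$\beta=1$, and $\sigma^\Delta=1/2$ at the limit.
\end{enumerate}
\end{example}

We now show that Theorem~\ref{thm:ext} can be extended only to the class
(H2), however large a degree is allowed.

\begin{theorem}
\label{thm:class}
Assume \emph{(A)} and let $r\ge2$. Problem \emph{(P)} has a
constant-coefficient Euler-Lagrange equation on $\T_0$ if and only if
\emph{(H1)} or \emph{(H2)} holds. If there is such an equation of degree
$d$ and \emph{(H1)} fails, then $\mu$ takes at most $(d+1)^d$ values.
\end{theorem}

\begin{proof}
Under (H1) we apply Theorem~\ref{thm:ext}. Under (H2), every $E_i$ lies
in $\A$ by Lemma~\ref{lem:comm}, and we apply Lemma~\ref{lem:EL}~(ii)
with $P_0=1$.

Suppose now that \eqref{eq:cond} is a constant-coefficient condition of
degree $d$ with $P_0=1$. We first prove (B). If it fails, there is
$a\in Z$ with $\sigma^2(a)=\sigma(a)$. By (A), $\sigma(a)$ is not the
maximum of $\T_0$, so it is a limit from the right. Take any
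$b>\sigma(a)$ in $\T_0$, zero boundary data, and $L=\chi(t)u_0$, where
$\chi$ is the indicator function of $\{a\}$. For every admissible $y$,
\[
\mathcal{L}[y]=\mu(a)\,y(\sigma(a))
=\mu(a)\bigl(y(a)+\mu(a)y^\Delta(a)\bigr)=0 .
\]
So $y_*=0$ is a minimum. On $\T$, every word maps $\chi$ to a multiple
of $\chi$, and requirement 3 holds. But \eqref{eq:cond} at $a$ reads
$1=0$. This proves (B).

If $Z=\emptyset$, then (H1) holds with $\alpha=1$. Let
$Z\neq\emptyset$. By Lemma~\ref{lem:EL}, $P_2=E_2$ on $Z$. Let $m$ be
the degree of $P_2$, so that $2\le m\le d$, and write $P_2$ in the form
\eqref{eq:normal}. Comparison with \eqref{eq:E2} gives, on $Z$,
\begin{equation}
\label{eq:coef}
c_0(x_0)=-x_0x_1,\qquad c_1(x_0,x_1)=x_0x_2,\qquad
c_k(x_0,\ldots,x_k)=0\quad(k\ge2).
\end{equation}
The first identity says that
\[
x^\sigma=R(x),\qquad\mbox{where}\quad R(X)=-c_0(X)/X .
\]
This rational function has degree $\nu\le m$. Let
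$\Omega\subset(0,\infty)$ be the set of values of $x$. Then
$R(\Omega)\subset\Omega$ and $x_j=R^{[j]}(x)$, where $R^{[j]}$ is the
$j$th iterate of $R$.

If $R$ is affine, then (H1) holds by Lemma~\ref{lem:chain}~(ii). We show
that otherwise $|\Omega|\le(d+1)^d$. This will finish the proof: then
$Z=\T_0$ by Lemma~\ref{lem:chain}~(i), and $x^\sigma=R(x)$ gives (H2).

\emph{Case $\nu\ge2$.} We claim that, for every nonzero multiaffine
polynomial $M(X_0,\ldots,X_{N-1})$, the rational function
\[
\widetilde M(X)=M\bigl(X,R(X),\ldots,R^{[N-1]}(X)\bigr)
\]
is nonzero. The argument is the one used to find free subalgebras in
skew polynomial rings (compare \cite{Jat}). The claim is clear for
$N=1$. For $N>1$ write $M=M'+X_0M''$, where $M'$ and $M''$ do not
involve $X_0$. Then
\[
\widetilde M(X)=F_1(R(X))+X\,F_2(R(X)),
\]
where the rational functions $F_1,F_2$ are not both zero, by induction.
If $\widetilde M=0$, then $F_2\neq0$ and $X=(-F_1/F_2)(R(X))$. This is
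impossible, since degrees multiply under composition. The claim follows.

If $m\ge3$, take $M=c_{m-1}$ and $N=m$. If $m=2$, take
$M=c_1(X_0,X_1)-X_0X_2$ and $N=3$. By Lemma~\ref{lem:normal}, $M$ is
nonzero and multiaffine. By \eqref{eq:coef}, $\widetilde M$ vanishes on
$\Omega$. Multiplying $\widetilde M$ by the denominators of
$R,\ldots,R^{[N-1]}$, we obtain a nonzero polynomial of degree at most
$1+\nu+\cdots+\nu^{N-1}$. Hence $|\Omega|\le7$ if $m=2$, and
$|\Omega|\le m^m$ if $m\ge3$.

\emph{Case $\nu=1$.} As $R$ is not affine,
$R(X)=\kappa+\lambda/X$ with $\lambda\ne0$. If $\kappa=0$, then
$x_2=x_0$. So $\mu$ takes at most two values on a chain, and
$|\Omega|\le2$ by Lemma~\ref{lem:chain}~(i). If $\kappa\neq0$, consider
\[
XR^{[2]}(X)-c_1(X,R(X))
=\kappa X+\frac{\lambda X^2}{\kappa X+\lambda}
-c_1\Bigl(X,\kappa+\frac{\lambda}{X}\Bigr).
\]
This function vanishes on $\Omega$ by \eqref{eq:coef}. It is nonzero,
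because it has a pole at $-\lambda/\kappa$. Its product with
$X^m(\kappa X+\lambda)$ is a polynomial of degree at most $2m+1$, so
$|\Omega|\le2m+1$.

All these bounds are at most $(d+1)^d$.
\end{proof}

\begin{example}
There is no constant-coefficient Euler-Lagrange equation on the squares
$\{n^2:n\in\mathbb{N}_0\}$, where $x$ takes infinitely many values and
$x^\sigma=x/(1+2x)$. There is one when the gaps $1,2,3$ are repeated
periodically, but none when the gaps $1,1,2$ are.
\end{example}

Theorem~\ref{thm:class} also tells us which discrete time scales have a
commutation rule.

\begin{corollary}
Assume \emph{(A)} and $\mu>0$. There is a polynomial $Q$ in $S,D$ such
that $f^{\Delta\sigma}=Q(f^\sigma)$ for all $f$ if and only if
\emph{(H1)} or \emph{(H2)} holds. Under \emph{(H1)} the rule is
\[
f^{\Delta\sigma}=\alpha f^{\sigma\Delta}
+\beta\bigl(f^{\sigma^2}-f^\sigma\bigr).
\]
\end{corollary}

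\begin{proof}
Since $SD=D_1S$ and $S$ is surjective, the rule means that $Q=D_1$. If
it holds, then $E_2=DQ\in\A$, and we apply Lemma~\ref{lem:EL}~(ii) and
Theorem~\ref{thm:class} with $r=2$. The rest is Lemma~\ref{lem:comm}.
\end{proof}

Under (H1), degree $r$ suffices. Under (H2) the least degree grows with
the number of gap lengths, and for a typical periodic time scale we can
compute it.

\begin{theorem}
\label{thm:degree}
Let $r\ge2$ and $p\ge3$. For Lebesgue almost every vector in
$(0,\infty)^p$, the following holds on the time scale
$\{t_n:n\in\mathbb{Z}\}$ whose gaps repeat that vector periodically: the
least degree of a constant-coefficient Euler-Lagrange equation is
$\max\{r,p-1\}$.
\end{theorem}

\begin{proof}
We use $\xi_0,\ldots,\xi_{p-1}$ as parameters, and may assume that they
are distinct.

\emph{Lower bound.} Suppose that there is an equation of degree $d$.
Since $P_r=\pm E_r$ has order $r$, we have $d\ge r$. By
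\eqref{eq:coef}, a polynomial of degree at most $d$ takes the value
$\xi_n\xi_{n+1}$ at each $\xi_n$. If $d\le p-2$, the divided difference
\[
\sum_{n=0}^{p-1}\frac{\xi_n\xi_{n+1}}
{\prod_{0\le k<p,\ k\ne n}(\xi_n-\xi_k)}
\]
therefore vanishes. Multiplying this rational function by $\xi_0-\xi_1$
and then setting $\xi_1=\xi_0$ gives
$\xi_0(\xi_0-\xi_2)/\prod_{k=2}^{p-1}(\xi_0-\xi_k)$. So it is not
identically zero, and $d\ge p-1$ for almost all parameters.

\emph{Upper bound.} Let $d=\max\{r,p-1\}$. Let $\mathcal{C}$ be the
space of operators $\sum_{k<d}g_kS^k\delta$ with $p$-periodic
coefficients. It has the coordinates $g_k(t_n)$, which we label by the
pairs $(n,k)$ with $0\le n<p$ and $0\le k<d$. Let
$\mathcal{W}\subset\mathcal{C}$ be the span of the words in $\delta,D$
of lengths $1,\ldots,d$. Since $E_1,\ldots,E_r\in\mathcal{C}$, by
Lemma~\ref{lem:EL} it suffices to show that $\mathcal{W}=\mathcal{C}$
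for almost all parameters.

By Lemma~\ref{lem:normal}, the coordinates of these words are
polynomials in $\xi_0,\ldots,\xi_{p-1}$. The words span $\mathcal{C}$
when some minor of order $pd$ of their coordinate matrix is nonzero. It
is thus enough to prove that $\mathcal{W}=\mathcal{C}$ for one real
choice of the parameters. This choice need not be positive, since
\eqref{eq:normal} holds for $D=x\delta$ with any real sequence $x$. We
choose $\xi_n=n$ for $0\le n<p$.

For this choice,
\[
SD-DS-S\delta=(x_1-x_0-1)S\delta=-p\,\chi\,S\delta,
\]
where $\chi$ is the indicator function of
$\{t_n:n\equiv p-1 \pmod p\}$. Let $(n,k)$ be a coordinate with
$n+k\ge p$, and put $j=p-1-n$, so that $0\le j<k$. Then
$S^j(\chi S\delta)S^{k-1-j}$ belongs to $\mathcal{W}$ and is the
coordinate vector $(n,k)$. Call the other coordinates, those with
$n+k\le p-1$, \emph{inner}. It remains to show that $\mathcal{W}$
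projects onto the inner coordinates.

The coordinate $(n,k)$ of a word depends only on
$\xi_n,\ldots,\xi_{n+k}$. So in computing inner coordinates we may
replace our sequence by $\xi_n=n$ for all $n$. Then
$\delta^ix=x\delta^i+iS\delta^{i-1}$ as operators, and hence
\[
x^{i+1}\delta^{i+1}=x^i\delta^i(D-iS).
\]
Thus $x^i\delta^i$, $i\ge1$, is a combination of words in $\delta,D$ of
lengths $1,\ldots,i$. It follows that the operators
\begin{equation}
\label{eq:basis}
\binom{x}{i}\delta^m,\qquad 1\le m\le p-1,\quad 0\le i\le m,
\end{equation}
are combinations of words of lengths $1,\ldots,d$. A linear combination
of the operators \eqref{eq:basis} has the form
\[
\sum_{i=0}^{p-1}\binom{x}{i}\,\phi_i(S)\,\delta,
\]
where $\deg\phi_i\le p-2$ and $(s-1)^{i-1}$ divides $\phi_i(s)$ for
$i\ge1$. Suppose that its inner coordinates vanish. Then
\[
s^{p-n}\quad\mbox{divides}\quad\sum_{i=0}^n\binom{n}{i}\phi_i(s),
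\qquad n=0,\ldots,p-1 .
\]
For $n=0$ this gives $\phi_0=0$. If $\phi_0=\cdots=\phi_{n-1}=0$, then
$\phi_n$ is divisible by $s^{p-n}(s-1)^{n-1}$, which has degree $p-1$,
and so $\phi_n=0$. Hence the operators \eqref{eq:basis} have linearly
independent projections.

There are $p(p+1)/2-1$ of them. This is also the number of inner
coordinates with $k\le p-2$, and their other inner coordinates are zero.
So their projections span the corresponding coordinate subspace. The
only further inner coordinate is $(0,p-1)$. It is present when $d\ge p$,
and in that case it is nonzero for $S^{p-1}\delta\in\mathcal{W}$. Thus
$\mathcal{W}=\mathcal{C}$.
\end{proof}

Finally we drop the requirement $P_0=1$. Let
$\T_0=\{t_n:n\in\mathbb{N}_0\}$ be a chain. A constant-coefficient
condition on it is \emph{nontrivial} if some $P_i$ is a nonzero
operator. By \eqref{eq:PE}, this means that $P_0$ is a nonzero operator.
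We say that a nonempty finite block occurring in the sequence
$(\mu(t_n))$ \emph{forces $l$ gaps} if all its occurrences are followed
by the same $l$ gaps. Let $\ell\in\mathbb{N}_0\cup\{\infty\}$ be the
supremum of the numbers of gaps forced by blocks.

\begin{theorem}
\label{thm:none}
Let $\T_0=\{t_n:n\in\mathbb{N}_0\}$ have exactly two gap lengths, and
let $r\ge2$. Problem \emph{(P)} has a nontrivial constant-coefficient
condition on $\T_0$ if $r\le\ell-1$, and has none if $r\ge\ell+2$.
\end{theorem}

\begin{proof}
Suppose that there is a nontrivial condition, and let $P_0$ have order
$k$ and leading coefficient $g$. For $2\le i\le r$, the operator
$P_0E_i$ has order $k+i$ and leading coefficient
$g\,x_k\,x_{k+i}^{i-1}$. It belongs to $\A$ by \eqref{eq:PE}. By the
observation following Lemma~\ref{lem:normal}, $g$ is a function of
$x_0,\ldots,x_{k-1}$, and $g\,x_k\,x_{k+i}^{i-1}$ is a function of
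$x_0,\ldots,x_{k+i-1}$.

Choose $t$ with $g(t)\neq0$, and let $w$ be the block of $k+2$ gaps
starting at $t$. If $w$ also starts at $s$, then $g(s)=g(t)$. Since
$x>0$, we obtain successively $x_{k+i}(s)=x_{k+i}(t)$ for
$i=2,\ldots,r$. So $w$ forces $r-1$ gaps, and $r\le\ell+1$.

For the existence statement, we first note that
\begin{equation}
\label{eq:causal}
c(x_0,\ldots,x_j)\,S^j\delta\in\A
\quad\mbox{for every $j\ge0$ and every function $c$.}
\end{equation}
Indeed, $x$ takes two values, so $c$ may be taken multiaffine. Then
\eqref{eq:causal} follows from Lemma~\ref{lem:normal} by induction on
$j$.

Let $r\le\ell-1$, and choose a block of length $k\ge1$ that forces $r+1$
gaps. Let $\chi$ be the indicator function of the set of points at which
it starts. This is a function of $x_0,\ldots,x_{k-1}$, so
$P_0=\chi S^{k-1}\delta$ is a nonzero element of $\A$. For
$1\le i\le r$ we have
\[
P_0E_i=\sum_{j\ge k-1}\chi\,h_j\,S^j\delta,
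\]
where the $h_j$ are polynomials in $x_0,\ldots,x_{k+r}$. They are
constant on the set where $\chi=1$, so $P_0E_i\in\A$ by
\eqref{eq:causal}. Lemma~\ref{lem:EL}~(ii) completes the proof.
\end{proof}

\begin{example}
\label{ex:none}
Fix $l\ge0$ and consider the two blocks $A=(1)$ and
$B=(2,1,\ldots,1)$, where $B$ contains $l$ ones. Write all finite words
in $A$ and $B$ one after another, and let $\T_0\subset\mathbb{N}_0$
start at $0$ and have the resulting sequence of gaps. The block $(2)$
forces $l$ gaps. On the other hand, an occurrence of any block lies in
an initial segment $u$ which is a word in $A,B$ and ends at most $l$
gaps after that occurrence. Both $uA$ and $uB$ occur, so the block does
not force $l+1$ gaps. Thus $\ell=l$.

For $l=0$ we obtain a set of integers, with gaps $1$ and $2$, on which
(P) has no nontrivial constant-coefficient condition for any $r\ge2$.
For $l\ge3$, such conditions exist for $2\le r\le l-1$ and do not exist
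for $r\ge l+2$.
\end{example}

\begin{remark}
\label{rem:end}
On a time scale consisting of one chain, \eqref{eq:disc} is always an
Euler-Lagrange equation with variable coefficients. As
$D_jf=f^{\rho^j\Delta\sigma^j}$ wherever the backward shifts are
available, its coefficients can also be absorbed by using $\rho$. The
restrictions found here therefore come from using only $\sigma$,
$\Delta$ and constants, as \eqref{eq:FT} does. For general $P_0$ we have
treated only time scales with two gap lengths, and we do not classify
that case.
\end{remark}


\end{document}
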